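# The Exact Borel Class of Solutions for Symmetric Generalized Quasi-variational Inclusion Problems with Closed Level Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the solutions of symmetric generalized quasi-variational inclusion problems depend on bounded compact-valued data in the uniform metric. The problems are posed on compact convex subsets of Banach spaces and satisfy the existence hypotheses of Anh and Hung, in which closedness of level sets replaces continuity. The completeness and upper semicontinuity theorems stated for this class turn out to be false, and we find sharp substitutes. On uniquely solvable problems the solution is of Borel class one, and every class one map between finite-dimensional compact convex sets is realized as a component of it. On all problems a solution can be selected in Borel class two, but in general not in class one. Apart from one fixed solution, the solution sets along a Lipschitz path can be arbitrarily prescribed compact subsets of a cube. Nevertheless, the space of problems is a Baire space on which the solution map is generically continuous. The same results hold for symmetric vector quasi-equilibrium problems.

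*2020 Mathematics Subject Classification.* 49J53, 49K40, 54C65, 26A21.

*Keywords.* Symmetric quasi-variational inclusion problems, closed level sets, stability, Borel class, selection.

## 1. Introduction

Let $X,Y,Z$ be real Banach spaces with $Z\ne\{0\}$, and let $A\subset X$, $B\subset Y$ be nonempty compact convex sets. In the symmetric quasi-equilibrium problem of Noor and Oettli [13], two agents choose points of $A$ and $B$ under constraints which depend on both choices. Fu [9] treated vector objectives. Anh and Hung [1] passed to inclusions, with constraints $K:A\times B\to2^A$, $T:A\times B\to2^B$ and multifunctions $F,P:A\times B\times A\to2^Z$, $G,Q:B\times A\times B\to2^Z$. Their two problems ask for $(x,y)$ with $x\in K(x,y)$, $y\in T(x,y)$ such that, for all $z\in K(x,y)$ and $z'\in T(x,y)$,

(SQIP$_1$): $\quad F(x,y,z)\cap P(x,y,z)\neq\emptyset$ and $G(y,x,z')\cap Q(y,x,z')\ne\emptyset$;

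(SQIP$_2$): $\quad F(x,y,z)\subseteq P(x,y,z)$ and $G(y,x,z')\subseteq Q(y,x,z')$.

The usual stability theory for such models has two steps. One shows that the problems form a complete metric space, and that the solution map is upper semicontinuous. Fort's theorem [8] then gives continuity at a generic problem. Chen and Gong [6] and Chen, Huang and Wen [5] did this under continuity assumptions on the objectives. For classes of discontinuous games in which the equilibrium map is still upper semicontinuous, see [4, 14].

The distinctive feature of [1] is that no continuity is required of $F,G,P,Q$. Only the sets on which the displayed relations hold must be closed. Both steps are asserted in this generality in Theorems 4.1, 4.2, 4.4 and 4.5 of [1]. Example 4.1 below shows that these assertions are false. It is known that uniform convergence can be too weak for the stability of optimization problems, see for instance [7]. Our question is how much regularity the hypotheses of [1] do force.

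Under the existence hypotheses of [1], recalled in Section 2, the answer is as follows.

- On uniquely solvable problems, the solution is a map of Borel class one. In finite dimensions every class one map is realized (Theorems 3.2 and 3.5).
- The solution map has a selection of Borel class two. For $A=B=[0,1]$ it has none of class one (Theorems 3.3 and 3.6).
- For suitable finite-dimensional $A$ and $B$, the full solution set can depend on the data nonmeasurably, even if it always has exactly two points (Theorem 4.2 and Corollary 4.3).
- Generic continuity holds on the whole space of problems, although both steps of its usual proof fail (Theorem 4.5).

Upper semicontinuity would make unique solutions continuous and, by [12], would give a selection of class one. Thus the weakening from continuity to closed level sets costs exactly one Borel class in each case.

Section 2 fixes the setting. Section 3 proves the existence of solutions of low Borel class and shows that the classes are optimal. Section 4 deals with the full solution map and the space of problems. Section 5 treats symmetric vector quasi-equilibrium problems.

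## 2. Preliminaries

Put $E=A\times B$. A *datum* is a tuple $u=(K,T,F,G,P,Q)$ of multifunctions as above, with nonempty compact values and bounded ranges. As in [1], $\xi(u,u')$ is the sum of the six uniform Hausdorff distances between corresponding components. The set $\mathcal D$ of all data is complete for $\xi$.

Fix $j\in\{1,2\}$. For $w\in A\times B\times A$, define the *gap*

$$\gamma_u(w)=\min_{a\in F(w)}d(a,P(w))\quad(j=1),\qquad \gamma_u(w)=\max_{a\in F(w)}d(a,P(w))\quad(j=2).$$

The first relation in (SQIP$_j$) holds exactly on the *level set* $R_u=\{\gamma_u=0\}$. The second gap and its level set $S_u\subset B\times A\times B$ are defined from $G,Q$ in the same way. Both gaps satisfy

$$|\gamma_u(w)-\gamma_{u'}(w)|\le\xi(u,u').\tag{2.1}$$

The solution set $\Xi(u)$ depends only on $(K,T,R,S)=(K,T,R_u,S_u)$. The hypotheses of the existence results [1, Theorems 3.2 and 3.5] are:

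(i) $K$ and $T$ are continuous with nonempty compact convex values;

(ii) $(x,y,x)\in R$ for all $x,y$;

(iii) $\{z:(x,y,z)\notin R\}$ is convex for all $x,y$;

(iv) $\{x:(x,y,z)\in R\}$ is convex for all $y,z$;

(v) $R$ is closed.

Conditions (ii)–(v) are also imposed on $S$, with $A$ and $B$ interchanged. We state (iii) in the form in which the proof in [1] uses it. Continuity in (i) is the same as continuity for the Hausdorff metric.

We use three subspaces of $\mathcal D$:

- $\Omega_j$ is defined by (i), (iv), (v). This is the space of [1, Section 4].
- $\Omega_j^+$ is defined by (i), (ii), (iii), (v).
- $\Omega_j^*=\Omega_j\cap\Omega_j^+$ is defined by all five conditions.

Our upper bounds on the Borel class hold on $\Omega_j^+$, and the matching examples lie in $\Omega_j^*$.

**Definition 2.1.** A map from a metric space into a compact metric space is of *class one* if the inverse image of each open set is an $F_\sigma$ set. It is of *class two* if each such inverse image is a countable union of $G_\delta$ sets.

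We recall two classical facts [11, §§31, 34]. A map into a compact convex subset of $\mathbb R^d$ is of class one if and only if it is a pointwise limit of continuous maps into that set. A class one map on a complete metric space is continuous at a dense set of points.

**Definition 2.2.** A family $(K_s,T_s,R_s,S_s)$, indexed by a metric space $M$, is *regular* if

(a) each member satisfies (i), (ii), (iii), (v);

(b) $K_s(p)$ and $T_s(p)$ are Hausdorff continuous in $(s,p)\in M\times E$;

(c) the sets $\{s:w\in R_s\}$ and $\{s:w'\in S_s\}$ are closed for all fixed $w,w'$.

We write $\Xi(s)$ for its solution sets.

By (2.1), the family of all problems in $M=\Omega_j^+$ is regular. So is the family given by any continuous map into $\Omega_j^+$. The next lemma goes in the opposite direction.

**Lemma 2.3.** *Let a family satisfy* (i) *and* (c)*, and let $s\mapsto K_s$, $s\mapsto T_s$ be Lipschitz for the uniform Hausdorff distance. Then there is a Lipschitz map $u:M\to\mathcal D$ such that $u(s)$ has constraints $K_s,T_s$ and level sets $R_s,S_s$, for both $j=1$ and $j=2$.*

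*Proof.* Fix a unit vector $e\in Z$. With $d(s,\emptyset)=\infty$, put

$$a_s(w)=\min\{1,\ d(s,\{s':w\in R_{s'}\})\}.$$

This is $1$-Lipschitz in $s$. By (c), it vanishes exactly when $w\in R_s$. Take $F_s(w)=\{-a_s(w)e\}$ and $P_s(w)=\{0\}$, and define $G_s,Q_s$ from $S_s$ in the same way. □

**Lemma 2.4** (Fort [8]). *An upper semicontinuous multifunction from a complete metric space into a metric space, with nonempty compact values, is continuous at a dense set of points.*

We also use the following elementary fact. If a multifunction $\Sigma$ into a compact space has closed graph, then $\{s:\Sigma(s)\cap D\ne\emptyset\}$ is closed for each closed set $D$. In other words, $\Sigma$ is upper semicontinuous.

## 3. Existence of Solutions

In a regular family, the relation $w\in R_s$ is closed in $w$ and closed in $s$, but it need not be closed in the pair. We therefore use approximations which inspect only finitely many points $w$.

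**Theorem 3.1.** *For every regular family there are multifunctions $\Sigma_k:M\to2^E$, $k\ge1$, with nonempty values and closed graphs, which have the following property. If $s\in M$ and $p_k\in\Sigma_k(s)$ for all $k$, then every cluster point of $(p_k)$ belongs to $\Xi(s)$.*

*Proof.* Choose finite $1/k$-nets $A_k\subset A$ and $B_k\subset B$. For each nonempty $\Delta\subset A_k$, choose a finite $1/k$-net of $\operatorname{conv}\Delta$ lying in $\operatorname{conv}\Delta$. Let $A_k'\supset A_k$ be the union of these nets, and define $B_k'$ likewise. For $p=(x,y)$, put

$$N_k(p)=\{(x',y')\in A_k'\times B_k':\ \|x-x'\|\le1/k,\ \|y-y'\|\le1/k\}.$$

Let $\Sigma_k(s)$ consist of the points $p=(x,y)$ such that

(α) $d(x,K_s(p))\le2/k$ and $d(y,T_s(p))\le2/k$;

(β) for each $z\in A_k$, either $d(z,K_s(p))\ge2/k$, or $(x',y',z)\in R_s$ for some $(x',y')\in N_k(p)$;

(γ) for each $z\in B_k$, either $d(z,T_s(p))\ge2/k$, or $(y',x',z)\in S_s$ for some $(x',y')\in N_k(p)$.

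(1) *The graph of $\Sigma_k$ is closed.* By (b) and (c), it is obtained from closed subsets of $M\times E$ by finitely many unions and intersections.

(2) *The set $\Sigma_k(s)$ is nonempty.* Fix $s$. For $z\in A_k$, let $W_z$ be the open set of points $p$ at which (β) fails for $z$. Choose a continuous function $a_z\ge0$ on $E$ which is positive exactly on $W_z$. Put

$$b_z(p)=\max\{0,\ 2/k-d(z,K_s(p))\}.$$

Since $A_k$ is a $1/k$-net, $\sum_z b_z>0$ everywhere. For $\eta>0$, define

$$h_\eta(p)=\frac{\sum_{z\in A_k}(a_z(p)+\eta b_z(p))\,z}{\sum_{z\in A_k}(a_z(p)+\eta b_z(p))}.$$

Each $z$ with positive weight satisfies $d(z,K_s(p))<2/k$. As $K_s(p)$ is convex, $d(h_\eta(p),K_s(p))<2/k$. Define $h'_\eta$ from (γ) in the same way.

By Brouwer's theorem, $(h_\eta,h'_\eta)$ has a fixed point $p_\eta$ in $\operatorname{conv}A_k\times\operatorname{conv}B_k$. Along some sequence $\eta\to0$ these points converge to a point $p=(x,y)$, which satisfies (α).

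Suppose that $\Delta=\{z\in A_k:p\in W_z\}$ is nonempty. Passing to the limit in the fixed point equation gives

$$x=\frac{\sum_z a_z(p)z}{\sum_z a_z(p)}\in\operatorname{conv}\Delta.$$

Hence there is $(x',y')\in N_k(p)$ with $x'\in\operatorname{conv}\Delta$. For every $z\in\Delta$ we have $(x',y',z)\notin R_s$. By (iii), $(x',y',x')\notin R_s$, which contradicts (ii). Thus (β) holds at $p$. The same argument gives (γ).

(3) *Cluster points are solutions.* Let $p_k\in\Sigma_k(s)$ converge along a subsequence to $p=(x,y)$. All limits below are along this subsequence. By (α) and (i), $x\in K_s(p)$ and $y\in T_s(p)$.

Let $z\in K_s(p)$. Choose $\hat z_k\in K_s(p_k)$ with $\hat z_k\to z$, and $z_k\in A_k$ with $\|z_k-\hat z_k\|\le1/k$. By (β), $(x'_k,y'_k,z_k)\in R_s$ for some $(x_k',y_k')\in N_k(p_k)$. These triples converge to $(x,y,z)$, which therefore lies in $R_s$ by (v). The same argument applies to $S_s$, so $p\in\Xi(s)$. □

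In particular, solutions exist without (iv). This is a result of the type proved by Shafer and Sonnenschein [15], and step (2) is a finite version of the usual argument for abstract economies. What we need from Theorem 3.1 is the dependence on $s$.

**Theorem 3.2.** *If every problem of a regular family has exactly one solution $\varphi(s)$, then $\varphi:M\to E$ is of class one. In particular, this holds on the set of uniquely solvable problems in $\Omega_j^+$.*

*Proof.* By Theorem 3.1 and compactness, every sequence $p_k\in\Sigma_k(s)$ converges to $\varphi(s)$. Let $V\subset E$ be open, and put $D_m=\{p\in E:d(p,E\setminus V)\ge1/m\}$. Then

$$\varphi^{-1}(V)=\bigcup_{m,N\ge1}\ \bigcap_{k\ge N}\{s:\Sigma_k(s)\cap D_m\neq\emptyset\}.$$

Each set in braces is closed. □

When solutions are not unique, we have to choose the approximate solutions and then a cluster point. We make the first choice by the device used in the low basis theorem of Jockusch and Soare [10], see also its uniform version in [3]. This prevents the first choice from raising the class of the second.

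**Theorem 3.3.** *Every regular family admits a map $\varphi:M\to E$ of class two with $\varphi(s)\in\Xi(s)$ for all $s$. In particular, $\Xi$ has a selection of class two on $\Omega_j^+$.*

*Proof.* (1) *Notation.* Put $\Pi_0(s)=\prod_k\Sigma_k(s)$. This multifunction into the compact space $E^{\mathbb N}$ has nonempty values and closed graph. So $\{s:\Pi_0(s)\subset O\}$ is open whenever $O$ is open.

Choose finite ordered open covers $\mathcal U_m$ of $E$ by sets of diameter at most $1/m$. By taking intersections, arrange that each member of $\mathcal U_m$ is a union of members of $\mathcal U_{m+1}$. Enumerate as $O_1,O_2,\dots$ the open sets

$$O(U,N)=\{(p_k)\in E^{\mathbb N}:p_k\in U\text{ for some }k\ge N\},\qquad U\in\bigcup_m\mathcal U_m,\quad N\ge1.$$

(2) *Choice of the approximate solutions.* Define recursively

$$M_n=\{s:\Pi_{n-1}(s)\subset O_n\},\qquad
\Pi_n(s)=\begin{cases}\Pi_{n-1}(s)&\text{if }s\in M_n,\\ \Pi_{n-1}(s)\setminus O_n&\text{otherwise.}\end{cases}$$

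For each $s$, the sets $\Pi_n(s)$ are nonempty, compact and decreasing. Take any $\sigma(s)=(\sigma_k(s))_k$ in their intersection. Then $\sigma(s)\in O_n$ if and only if $s\in M_n$.

Fix $I\subset\{1,\dots,n-1\}$ and consider the points $s$ with $\{i<n:s\notin M_i\}=I$. For these points,

$$s\in M_n\iff\Pi_0(s)\subset O_n\cup\bigcup_{i\in I}O_i,$$

and the condition on the right defines an open set. By induction, every $M_n$ is a finite Boolean combination of open sets, hence a $G_\delta$ set. It follows that

$$M(U):=\{s:\sigma_k(s)\in U\text{ for infinitely many }k\}=\bigcap_N\{s:\sigma(s)\in O(U,N)\}$$

is a $G_\delta$ set.

(3) *Choice of a cluster point.* Let $U_1(s)$ be the first $U\in\mathcal U_1$ with $s\in M(U)$. Let $U_{m+1}(s)$ be the first $U\in\mathcal U_{m+1}$ with $U\subset U_m(s)$ and $s\in M(U)$. These sets exist by the pigeonhole principle. Let $\varphi(s)$ be the only point of $\bigcap_m\overline{U_m(s)}$. It is a cluster point of $\sigma(s)$, so $\varphi(s)\in\Xi(s)$.

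Each set $\{s:U_m(s)=U\}$ is a finite Boolean combination of $G_\delta$ sets, and so is a countable union of $G_\delta$ sets. For open $V\subset E$,

$$\varphi^{-1}(V)=\bigcup_m\ \bigcup_{U\in\mathcal U_m,\ \overline U\subset V}\{s:U_m(s)=U\}.$$

Thus $\varphi$ is of class two. □

We now show that neither class can be lowered, even with (iv) and constant constraints. The function $c$ in the next proof comes from Baire's construction of separately continuous functions with a given diagonal [2].

**Lemma 3.4.** *Let $g_k:B\to A$ be continuous, and put $L(s)=\bigcap_N\overline{\operatorname{conv}}\{g_k(s):k\ge N\}$. Assume that every $L(s)$ is a singleton, or that $A=[0,1]$. Then there is a Lipschitz map $u:B\to\Omega_j^*$, with constraints $K\equiv A$ and $T\equiv B$, such that*

$$\Xi(u(s))=L(s)\times\{s\}\qquad\text{for all }s\in B.$$

*Proof.* Extend $g_k(s)$ to real indices $\tau\ge1$ by linear interpolation. By uniform continuity, choose $r_1>r_2>\cdots\to0$ such that

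$$\|g_i(s)-g_i(y)\|\le1/k\qquad\text{if }i\le k+1\text{ and }\|s-y\|\le r_k.$$

Let $\tau:(0,\infty)\to[1,\infty)$ be continuous and nonincreasing, with $\tau(r_k)=k$. For $s\ne y$, put $c(s,y)=g_{\tau(\|s-y\|)}(s)$. This function is continuous off the diagonal.

If $r_{k+1}\le\|s-y\|\le r_k$, then $c(s,y)$ lies on the segment $[g_k(s),g_{k+1}(s)]$ and within $1/k$ of the segment $[g_k(y),g_{k+1}(y)]$. Consequently the multifunction

$$\Phi(s,y)=\{c(s,y)\}\quad(s\neq y),\qquad\Phi(s,s)=L(s)$$

has closed graph in $y$ for fixed $s$, and closed graph in $s$ for fixed $y$. Define

$$R_s=\{(x,y,z):\|x-a\|\le\|z-a\|\text{ for some }a\in\Phi(s,y)\},$$

$$S_s=\{(y,x,z):\|y-s\|\le\|z-s\|\}.$$

The sets $S_s$ clearly satisfy (ii)–(v) and (c). For $R_s$, conditions (v) and (c) follow from the two closed graph properties and the compactness of $A$. Condition (ii) is immediate. The set in (iii) is an intersection of balls with $A$, so it is convex. The set in (iv) is either a single ball intersected with $A$, or a union of subintervals of $[0,1]$ which all contain $z$. It is convex in both cases.

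The second agent's condition holds exactly when $y=s$. Let $y=s$. If $x\in L(s)$, the first agent's condition holds with $a=x$. If $x\notin L(s)$, let $z$ be the point of $L(s)$ nearest to $x$. In both cases of the lemma, $\|z-a\|<\|x-a\|$ for all $a\in L(s)$, so the condition fails. The solution set is therefore $L(s)\times\{s\}$, and Lemma 2.3 gives $u$. □

**Theorem 3.5.** *Let $A$ be finite-dimensional and let $\psi:B\to A$. The following are equivalent:*

(1) *$\psi$ is of class one;*

(2) *there is a Lipschitz map $u:B\to\Omega_j^*$ with $\Xi(u(s))=\{(\psi(s),s)\}$ for all $s$;*

(3) *there is a continuous map $u:B\to\Omega_j^+$ with the same property.*

*Proof.* If (1) holds, write $\psi$ as a pointwise limit of continuous maps $g_k:B\to A$. Then $L(s)=\{\psi(s)\}$, and Lemma 3.4 gives (2). Clearly (2) implies (3). Theorem 3.2 shows that (3) implies (1). □

**Theorem 3.6.** *Let $A=B=[0,1]$. There is a Lipschitz path $u:[0,1]\to\Omega_j^*$ such that every selection of $\Xi\circ u$ is discontinuous at every point. Hence $\Xi$ has no selection of class one on $\Omega_j^*$.*

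*Proof.* Apply Lemma 3.4 to $g_k(s)=\min\{1,3\,d(2^ks,\mathbb Z)\}$. If $s$ is a dyadic rational, then $g_k(s)=0$ for large $k$, so $L(s)=\{0\}$. If $s-\frac13$ is a dyadic rational, then $g_k(s)=1$ for large $k$, so $L(s)=\{1\}$. The first coordinate of any selection thus takes each of the values $0$ and $1$ on a dense set.

A class one selection of $\Xi$, composed with $u$, would be of class one on $[0,1]$ and would have a point of continuity. □

## 4. Stability

We begin with a short example on the unit square.

**Example 4.1.** Let $A=B=[0,1]$, $K\equiv A$ and $G=P=Q\equiv\{0\}$. Fix a unit vector $e\in Z$. For $\theta:[0,1]\to[0,1]$ and $b\in[0,1]$, let $u(\theta,b)$ be the datum with

$$T\equiv\{b\},\qquad F(x,y,z)=\{-\theta(y)\max\{z-x,0\}\,e\}.$$

Its first level set is $\{z\le x\}\cup\{\theta(y)=0\}$. Conditions (i)–(iv) always hold, and (v) holds exactly when $\theta^{-1}(0)$ is closed. Put $\theta_0(0)=1$ and $\theta_0(y)=y$ for $y>0$.

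Obtain $\theta_n$ from $\theta_0$ by changing the value at $1/n$ to $0$. Then $\xi(u(\theta_n,1/n),u(\theta_0,0))=2/n$, whereas

$$\Xi(u(\theta_n,1/n))=[0,1]\times\{1/n\},\qquad\Xi(u(\theta_0,0))=\{(1,0)\}.$$

So $\Xi$ is not upper semicontinuous on $\Omega_j^*$.

Next obtain $\theta_n'$ from $\theta_0$ by changing the values at $1,\frac12,\dots,\frac1n$ to $0$. The data $u(\theta'_n,0)\in\Omega_j^*$ converge in $\mathcal D$ to a datum which violates (v). So neither $\Omega_j$ nor $\Omega_j^*$ is complete.

This contradicts Theorems 4.1, 4.2, 4.4 and 4.5 of [1]. In the completeness proof there, closedness of the limiting level sets is asserted without argument. In the semicontinuity proof, the passage from (4.20) to (4.21) applies the closedness of $R_u$ to points which are only known to lie in the sets $R_{u_n}$.

The next theorem shows how far these failures go. No assumption is made on the set $M$, or on how $\Lambda(s)$ depends on $s$.

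**Theorem 4.2.** *Let $n,d\ge1$, let $|\cdot|$ be the Euclidean norm, and put*

$$A=\{(v,t)\in\mathbb R^{n+d+1}\times\mathbb R:|v|\le t\le1\},\qquad B=[0,1]^d,\qquad x^\circ=(0,1)\in A.$$

*Let $M\subset[0,1]^n$, and let $\Lambda$ assign to each $s\in M$ a compact, possibly empty, subset of $B$. Then there is an injective Lipschitz map $u:[0,1]^n\to\mathcal D$ such that*

(1) *$u(s)\in\Omega_j^*$ for $s\in M$, and $u(s)\notin\Omega_j$ for $s\notin M$;*

(2) *$\Xi(u(s))=(\{0\}\times\Lambda(s))\cup\{(x^\circ,0)\}$ for all $s\in M$.*

*Proof.* For $s\notin M$, put $\Lambda(s)=B\setminus\{0\}$. Write $t(x)$ for the last coordinate of $x\in A$. The map

$$\nu(s,y)=\frac{(s,y,1)}{|(s,y,1)|}$$

is a Lipschitz injection of $[0,1]^n\times B$ into the unit sphere. Define

$$K_s(x,y)=\Big\{\tau\big((1-t(x))\nu(s,y),\,1\big):\sqrt{t(x)}\le\tau\le1\Big\},\qquad T_s(x,y)=\{(1-t(x))y\},$$

$$\Gamma_s=\{\tau(\nu(s,y),1):0\le\tau\le1,\ y\in\Lambda(s)\},$$

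$$R_s=\{(x,y,z):t(z)\le t(x)\text{ or }z\in\Gamma_s\},\qquad S_s=B\times A\times B.$$

*The map $u$.* The constraints satisfy (i) and are Lipschitz in $s$. Fix $w=(x,y,z)$. If $t(z)\le t(x)$, then $w\in R_s$ for every $s$. Otherwise $z\ne0$, and the injectivity of $\nu$ shows that $w\in R_s$ for at most one $s$. So (c) holds, and Lemma 2.3 gives a Lipschitz map $u$. It is injective because $K_s(0,0)$ determines $s$.

*Proof of* (1). Condition (ii) is clear. The set in (iv) is either $A$ or $\{x\in A:t(x)\ge t(z)\}$, so it is convex.

For (iii), let $z_1,z_2\notin\Gamma_s$, where $z_i=(v_i,t_i)$ and $t_i>t(x)$. Let $z=(v,t)$ be a convex combination of them with positive coefficients. Then $t>t(x)$, and $v/t$ is a convex combination, with positive coefficients, of the points $v_i/t_i$ of the unit ball. If $z\in\Gamma_s$, then $|v/t|=1$. Strict convexity of the ball gives $v_i/t_i=v/t$, so $z_i\in\Gamma_s$, a contradiction.

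If $s\in M$, then $\Gamma_s$ is compact and (v) holds. If $s\notin M$, the triple $(0,0,(\nu(s,y),1))$ lies in $R_s$ for $y\ne0$ but not for $y=0$. So (v) fails.

*Proof of* (2). The inclusion $x\in K_s(x,y)$ forces $t(x)\ge\sqrt{t(x)}$, so $t(x)\in\{0,1\}$.

If $t(x)=1$, the constraint sets are $\{x^\circ\}$ and $\{0\}$. This gives exactly the solution $(x^\circ,0)$.

If $t(x)=0$, then $x=0$, and both constraints hold for every $y\in B$. The set $K_s(0,y)$ is the segment from $0$ to $(\nu(s,y),1)$. Thus $(0,y)$ is a solution if and only if all nonzero points of this segment lie in $\Gamma_s$, that is, if and only if $y\in\Lambda(s)$. □

**Corollary 4.3.** *Let $A$ and $B$ be as in Theorem 4.2, with $n=d=1$.*

(1) *Every subset of $[0,1]$ is homeomorphic to a closed subset of $\Omega_j$ which lies in $\Omega_j^*$. Neither $\Omega_j$ nor $\Omega_j^*$ is a Borel subset of its completion. In particular, no equivalent metric makes either space complete.*

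(2) *There is a Lipschitz path $u:[0,1]\to\Omega_j^*$ of problems with exactly two solutions, such that $\Xi\circ u$ is nowhere upper semicontinuous and nowhere lower semicontinuous, and $\{s:(0,0)\in\Xi(u(s))\}$ is not Lebesgue measurable.*

*Proof.* The map $u$ of Theorem 4.2 is a homeomorphism of $[0,1]$ onto a compact set, and $u(M)=u([0,1])\cap\Omega_j$. This proves the first assertion.

Let $H\subset[0,1]$ be a nonmeasurable set which is dense and has dense complement. Take $M=H$. The completion of $\Omega_j$ or $\Omega_j^*$ is its closure in $\mathcal D$, and this closure contains $u([0,1])$. The inverse image of either space under $u$ is $H$, so neither is Borel in its completion. A completely metrizable space is a $G_\delta$ set in its completion, and (1) follows.

For (2), take $M=[0,1]$, with $\Lambda(s)=\{0\}$ on $H$ and $\Lambda(s)=\{1\}$ off $H$. □

**Remark 4.4.** (1) By Theorem 3.2, the additional solution $(x^\circ,0)$ cannot be omitted from Theorem 4.2. For the same reason, two is the least possible number of solutions in Corollary 4.3(2).

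(2) The sets $R_s$ of Theorem 4.2 do not involve $y$. So the theorem remains true if (iii) is read as convexity in the pair $(y,z)$.

(3) The map $\Xi$ is upper semicontinuous at each $u\in\Omega_j^*$ whose two gaps are lower semicontinuous. Indeed, if $u_n\to u$ and $w_n\in R_{u_n}$ converge to $w$, then (2.1) gives $\gamma_u(w)\le\liminf\gamma_u(w_n)=0$. This supplies the missing step in the proof of [1, Theorem 4.4].

Corollary 4.3(2) shows that generic continuity can fail on a compact arc of problems. On the whole space it survives, because the level sets are locally constant near a dense set of data.

**Theorem 4.5.** *For all nonempty compact convex sets $A$ and $B$, the space $\Omega_j^*$ is a Baire space, and $\Xi$ is Hausdorff continuous at every point of a dense $G_\delta$ subset of it.*

*Proof.* Let $u=(K,T,F,G,P,Q)\in\Omega_j^*$ and $\varepsilon>0$.

(1) *Minimal level sets.* The intersection of a chain of sets satisfying (ii)–(v) again satisfies (ii)–(v). For (iii), this holds because the union of a chain of convex sets is convex. By Zorn's lemma, there are minimal sets $R'\subset R_u$ and $S'\subset S_u$ satisfying (ii)–(v).

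(2) *A nearby datum with a uniform gap.* Choose a unit vector $e\in Z$ and a linear functional $\ell$ with $\|\ell\|=\ell(e)=1$. Keep $F$ and $P$ on $R'$. For $w\notin R'$, replace them by

$$F'(w)=\big(F(w)+[-\varepsilon,\varepsilon]e\big)\cap\ell^{-1}(2\varepsilon\mathbb Z),$$

$$P'(w)=\big(P(w)+[-\varepsilon,\varepsilon]e\big)\cap\ell^{-1}(\varepsilon+2\varepsilon\mathbb Z).$$

These sets are nonempty and compact, and each is within Hausdorff distance $\varepsilon$ of the set it replaces. Every point of $F'(w)$ is at distance at least $\varepsilon$ from $P'(w)$. Modify $G,Q$ off $S'$ in the same way.

The resulting datum $u'$ has level sets $R',S'$, and its gaps are at least $\varepsilon$ off these sets. Moreover $u'\in\Omega_j^*$ and $\xi(u,u')\le4\varepsilon$.

(3) *A complete neighbourhood.* Let $\mathcal K$ be the space of constraint pairs satisfying (i). It is complete for the uniform Hausdorff distance. Let $\mathcal V$ be the set of quadruples within distance $\varepsilon/2$ of $(F',G',P',Q')$, boundary included, whose level sets satisfy (ii)–(v).

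By (2.1), the gaps of a member of $\mathcal V$ are at least $\varepsilon/2$ off $R'$ and $S'$. By minimality, its level sets are exactly $R'$ and $S'$. The limit of a Cauchy sequence in $\mathcal V$ has gaps which vanish on $R',S'$ and are at least $\varepsilon/2$ elsewhere, so it belongs to $\mathcal V$.

Thus $\mathcal K\times\mathcal V$ is a complete neighbourhood of $u'$ in $\Omega_j^*$. The interiors of these neighbourhoods are Baire spaces, and their union is dense. Hence $\Omega_j^*$ is a Baire space.

(4) *Points of continuity.* On $\mathcal K\times\mathcal V$, the set $\Xi$ depends only on the constraint pair. As a multifunction on $\mathcal K$, it has nonempty values by Theorem 3.1.

Its graph is closed. To see this, let $(K_n,T_n)\to(K_0,T_0)$, and let corresponding solutions $p_n$ converge to $p$. Then $K_n(p_n)\to K_0(p)$ and $T_n(p_n)\to T_0(p)$, so $p$ satisfies the constraints. Each $z\in K_0(p)$ is a limit of points $z_n\in K_n(p_n)$. Since $(p_n,z_n)$ lies in the fixed closed set $R'$, so does $(p,z)$. The same applies to $S'$.

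By Lemma 2.4, this multifunction has a point of continuity $(K',T')$ within $\varepsilon$ of $(K,T)$. Then $\Xi$ is continuous at $(K',T',F',G',P',Q')$, which is within $5\varepsilon$ of $u$. So the points of continuity are dense. They form a $G_\delta$ set, as they do for any map into a metric space. □

## 5. Applications

Let $C\ne Z$ be a closed convex cone with nonempty interior, and let $f:A\times B\times A\to Z$ and $g:B\times A\times B\to Z$ be bounded. The symmetric vector quasi-equilibrium problem of [1, Section 5] is the problem with level sets

$$R=\{w:f(w)\notin-\operatorname{int}C\},\qquad S=\{w:g(w)\notin-\operatorname{int}C\}.$$

Its two versions in [1] coincide for single-valued $f$ and $g$. In this section $\mathcal D$ denotes the complete space of quadruples $(K,T,f,g)$, with the sum of the four uniform distances. Define $\Omega_3$, $\Omega_3^+$ and $\Omega_3^*$ by the conditions of Section 2.

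### 5.1. Existence of solutions

**Theorem 5.1.** *On $\Omega_3^+$, the solution map has a selection of class two, and its restriction to the uniquely solvable problems is of class one. Theorems 3.5 and 3.6 hold with $j=3$, so both classes are optimal.*

*Proof.* Since $Z\setminus(-\operatorname{int}C)$ is closed, the family indexed by $\Omega_3^+$ is regular. Theorems 3.2 and 3.3 give the first sentence.

In Lemma 2.3, choose $e\in\operatorname{int}C$, put $f_s=-a_se$, and define $g_s$ likewise. As $0\notin\operatorname{int}C$, we have $f_s(w)\notin-\operatorname{int}C$ exactly when $a_s(w)=0$. So Lemma 2.3 holds for these data, and the proofs of Lemma 3.4 and Theorems 3.5 and 3.6 apply unchanged. □

### 5.2. Stability

**Theorem 5.2.** *Example 4.1, Theorem 4.2, Corollary 4.3 and Theorem 4.5 hold with $j=3$.*

*Proof.* The first three follow from the choice $e\in\operatorname{int}C$ made above.

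For Theorem 4.5, choose $r>0$ such that the closed ball of radius $r$ about $e$ lies in $C$. Given $(K,T,f,g)\in\Omega_3^*$ and $\varepsilon>0$, put $f'=f+\varepsilon e$ on $R$ and $f'=f-\varepsilon e$ off $R$. Define $g'$ likewise.

If $\sup\|f''-f'\|\le\varepsilon r$, then $f''\in f+C$ on $R$ and $f''\in f-C$ off $R$. Since $\operatorname{int}C+C\subset\operatorname{int}C$, the level set of $f''$ is $R$. Hence the closed ball $\mathcal V$ of radius $\varepsilon r$ about $(f',g')$ is complete, and all its members have level sets $R,S$. The rest of the proof of Theorem 4.5 now applies to $\mathcal K\times\mathcal V$. □

**Remark 5.3.** In particular, Theorems 5.9, 5.10, 5.12 and 5.13 of [1] fail already for $Z=\mathbb R$ and $C=\mathbb R_+$. All our counterexamples rely on discontinuous data, so they do not affect the results obtained under continuity assumptions in [5, 6].

## References

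[1] L.Q. Anh, N.V. Hung, The existence and stability of solutions for symmetric generalized quasi-variational inclusion problems, Filomat **29** (2015) 2147–2165.

[2] R. Baire, Sur les fonctions de variables réelles, Ann. Mat. Pura Appl. (3) **3** (1899) 1–123.

[3] V. Brattka, M. de Brecht, A. Pauly, Closed choice and a uniform low basis theorem, Ann. Pure Appl. Logic **163** (2012) 986–1008.

[4] O. Carbonell-Nicolau, Essential equilibria in normal-form games, J. Econom. Theory **145** (2010) 421–431.

[5] B. Chen, N.J. Huang, C.F. Wen, Existence and stability of solutions for generalized symmetric strong vector quasi-equilibrium problems, Taiwanese J. Math. **16** (2012) 941–962.

[6] J.C. Chen, X.H. Gong, The stability of set of solutions for symmetric vector quasi-equilibrium problems, J. Optim. Theory Appl. **136** (2008) 359–374.

[7] J. Cotrina, R. Fierro, R. López, Sequential stability of the value function and the solution mapping in Berge's maximum theorem via variational convergence, arXiv:2608.25789 (2026).

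[8] M.K. Fort, Points of continuity of semi-continuous functions, Publ. Math. Debrecen **2** (1951) 100–102.

[9] J.Y. Fu, Symmetric vector quasi-equilibrium problems, J. Math. Anal. Appl. **285** (2003) 708–713.

[10] C.G. Jockusch, R.I. Soare, $\Pi^0_1$ classes and degrees of theories, Trans. Amer. Math. Soc. **173** (1972) 33–56.

[11] K. Kuratowski, Topology, Vol. I, Academic Press, New York, 1966.

[12] K. Kuratowski, C. Ryll-Nardzewski, A general theorem on selectors, Bull. Acad. Polon. Sci. Sér. Sci. Math. Astronom. Phys. **13** (1965) 397–403.

[13] M.A. Noor, W. Oettli, On general nonlinear complementarity problems and quasi-equilibria, Le Matematiche **49** (1994) 313–331.

[14] V. Scalzo, Essential equilibria of discontinuous games, Econom. Theory **54** (2013) 27–44.

[15] W. Shafer, H. Sonnenschein, Equilibrium in abstract economies without ordered preferences, J. Math. Econom. **2** (1975) 345–348.
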